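# Safe distributed generalized Nash equilibrium seeking without algebraic loops: how many hops are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash equilibrium (GNE) seeking over a network when the coupled constraints must hold at all times, whatever the initial auxiliary states. The control barrier function dynamics of Meng, Li and Pavel achieves this for every constraint matrix of full row rank, but its multipliers solve an algebraic equation that spans the network. We ask how many hops of instantaneous communication are really needed. When capacity shares are private, we find the exact number. When capacities are public, we give an exact criterion for the existence of a barrier controller of a given radius, and a polynomial-time test that finds the least radius up to a factor of three and one hop. For packing constraints with nonnegative decisions, we find the smallest set that such a controller can certify. In particular, $N$ players with decisions in $[0,1]$ can certify an integer capacity $H$ with radius $R$ if and only if the $2R$th power of the graph is $(N-H)$-connected.

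## 1. Introduction

In a generalized Nash equilibrium (GNE) problem, the players share constraints such as market or link capacities. If decisions are applied while the equilibrium is being computed, these constraints must also hold during the transient. Control barrier functions (CBFs) give this guarantee for centralized variational inequalities [2].

Meng, Li and Pavel [1] recently obtained a distributed CBF dynamics for games. It is safe from every feasible decision, with no condition on the auxiliary states. It requires only that the whole constraint matrix $G=[g_1\ \cdots\ g_N]$ have full row rank. However, each player's multiplier is defined through the simultaneous multipliers of its neighbors. Evaluating the vector field therefore means solving a network-wide quadratic program, and a change at one node can affect all the others at the same instant.

Safe designs without such an algebraic loop are known in distributed optimization, and they fall into two groups.

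- The methods in [3]–[7] need each agent to be able to meet any local allocation by itself. This is ensured by full row rank of each $g_i$ or, more generally, by the local Slater condition in [4, Assumption 3].
- The interior methods in [8], [9] allow bounded actions. They require a strictly feasible initial allocation and converge up to a tunable error.

These are sufficient conditions for particular algorithms. They do not tell us whether the loop in [1] can be removed, and we know of no earlier lower bound on the communication range needed to replace it. This paper addresses the question for all locally Lipschitz controllers with finite-dimensional memory.

1. With private capacity shares, as in [1], the loop can be replaced by $r$ relays if and only if every ball of radius $r$ can strictly relieve all constraints (Theorem 1). The case $r=0$ is the condition of [4]. Under the assumptions of [1], up to $N-1$ relays are necessary.
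2. With public capacities, we characterize exactly the radii at which a barrier controller exists (Theorem 2), and we approximate the least radius by linear programming (Theorem 3). This radius can be $1$ when private shares require $N-1$ relays. It can also remain of order $N$.
3. With nonnegative decisions and packing constraints, where the rank condition of [1] fails, we determine the smallest certifiable set at every radius (Theorem 4). For one resource, the answer is governed by vertex connectivity (Corollary 2).

Our lower bounds for public capacities splice together states taken from different executions. This idea is familiar from the local generation of tilings and finite languages [10], [11]. Those works study discrete maps, without dynamics or convex constraints.

Section 2 sets up the problem, and Sections 3–5 treat the three cases above. Section 6 works out examples, and Section 7 lists what remains open.

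*Notations.* Vector inequalities and the positive part $(\cdot)_+$ are entrywise. The vector $\mathbf 1$ has all entries one, $e_\ell$ is the $\ell$th unit vector, and $[v]_\ell$ is the $\ell$th entry of $v$. For $x=\operatorname{col}\{x_i\}$, we set $\operatorname{supp}x=\{i:x_i\neq0\}$. The vector $x_A$ agrees with $x$ on the players in $A$ and is zero elsewhere.

## 2. Preliminaries and game setup

### 2.1 Preliminary concepts

The players $\mathcal I=\{1,\dots,N\}$, $N\ge2$, communicate over a connected undirected graph $\mathcal G$. Its Laplacian $\mathcal L$ has second smallest eigenvalue $\sigma_2>0$. We write $B_r(i)$ and $B_r(A)$ for the players within distance $r$ of $i$ and of a set $A$. The power $\mathcal G^k$ joins distinct players at distance at most $k$. The components of a set of players in a graph are those of the subgraph it induces.

### 2.2 Game setup

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. The joint decision $x\in\mathbb R^n$ must lie in

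$$\mathcal X=\{x: Gx\le H\},\qquad G=[g_1\ \cdots\ g_N]\in\mathbb R^{m\times n},\qquad H=\sum_i h_i .$$

We call each row a *resource*. Player $i$ *uses* resource $\ell$ if row $\ell$ of $g_i$ is nonzero.

**Assumption 1.** Each $J_i$ is continuously differentiable and convex in $x_i$. The map $F=\operatorname{col}\{\nabla_{x_i}J_i\}$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$.

**Assumption 2.** The matrix $G$ has full row rank.

Assumption 1 holds throughout, and Assumption 2 holds in Sections 3 and 4. On a nonempty polyhedron there is a unique variational GNE (v-GNE) $x^*$. It is characterized by the existence of $\lambda^*$ with

$$F(x^*)+G^\top\lambda^*=0,\qquad 0\le\lambda^*\perp H-Gx^*\ge0. \tag{1}$$

We consider two information patterns.

*Private shares.* Each resource $\ell$ has a set of owners $\mathcal O_\ell$, which contains its users and is connected in $\mathcal G$. The entry $[h_j]_\ell$ is an arbitrary real number for $j\in\mathcal O_\ell$ and is zero otherwise. The data of player $j$ are $(J_j,h_j)$. The setting of [1] is $\mathcal O_\ell=\mathcal I$ for all $\ell$.

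*Public capacities.* The vector $H$ is fixed and known to the designer. The data of player $j$ consist of $J_j$ alone.

**Definition 1.** A *controller of depth* $r\ge0$ gives each player an auxiliary state $s_i$ in a Euclidean space, and dynamics

$$\dot x_i=u_i,\qquad \dot s_i=f_i .$$

The pair $(u_i,f_i)$ depends only on the data of the players in $B_r(i)$ and on the states $(x_j,s_j)$ of the players in $B_{r+1}(i)$. It is locally Lipschitz in the states. We call $R=r+1$ the *radius*. The design may use full knowledge of $\mathcal G$, $G$, $\mu$, $\theta$ and the information pattern.

At depth zero, neighbors exchange states only. At depth $r$, quantities computed from those states and from private data are also relayed $r$ times at the same instant.

A *configuration* $\omega$ lists the data and states of all players.

**Problem 1.** Determine the depths at which one controller can meet the following objectives for all admissible data.

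- **(O1)** If $x(0)\in\mathcal X$, then $x(t)\in\mathcal X$ for all $t\ge0$, for every $s(0)$.
- **(O2)** The closed loop has an equilibrium with $x=x^*$.
- **(O3)** If $x(0)\in\mathcal X$, then $x(t)\to x^*$, for every $s(0)$.

A controller is *safe* if it meets (O1), and *convergent* if it meets (O2) and (O3). Given $\alpha>0$, its *command* is $y=x+u/\alpha$, so that

$$\dot x=\alpha(y-x). \tag{2}$$

It is a *barrier controller* if, for some $\alpha>0$, its command lies in $\mathcal X$ in every configuration. This is the CBF inequality

$$Gu\le-\alpha(Gx-H), \tag{3}$$

which the dynamics of [1] satisfies at every state (see the proof of [1, Lemma 3]). It implies (O1), and it makes any initial violation decay exponentially.

**Remark 1.** Allowing every $s(0)$ matches the guarantees in [1], [4], [7]. It means that safety survives a reset or corruption of the players' memories. Our lower bounds rely on this requirement and do not apply to schemes with a coordinated initialization.

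With public capacities, we will use the following *splicing* construction. The test game with center $a\in\mathbb R^n$ has costs $J_i=\frac\mu2\|x_i-a_i\|^2$. It satisfies Assumption 1, and its v-GNE is $a$ whenever $a\in\mathcal X$. For a convergent controller and $a\in\mathcal X$, objective (O2) thus gives a configuration $\omega^a$ with

$$x=y=a,\qquad u=0 .$$

Now assign to each player its data and state from some configuration of some test game. The result is again a configuration of a test game. If two configurations agree on $B_R(i)$, they give the same $u_i$ and $y_i$.

## 3. Safe GNE seeking with private shares

Let $o_j\in\{0,1\}^m$ indicate the resources that player $j$ owns. The relevant condition is that each neighborhood can relieve those resources:

$$\text{for each } j \text{ there is } d^j\in\mathbb R^n \text{ with } \operatorname{supp}d^j\subseteq B_r(j) \text{ and } Gd^j\le-o_j. \tag{4}$$

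Player $j$ can test (4) with one linear program involving the matrices $g_i$, $i\in B_r(j)$.

### 3.1 Distributed algorithm design

As in [3], [6], [7], we run a virtual algorithm and turn its output into a feasible command. Player $i$ stores an estimate $\mathbf x_i\in\mathbb R^n$ of $x^*$ and two vectors $z_i,\eta_i\in\mathbb R^m$.

Let $\mathcal R_i$ select the $i$th block of a vector in $\mathbb R^n$. Set $\mathcal R=\operatorname{diag}\{\mathcal R_i\}$ and $G_d=\operatorname{diag}\{g_i\}$. Let $\mathcal L_\ell$ be the Laplacian of the subgraph induced by $\mathcal O_\ell$, padded with zeros, and put $L=\sum_\ell\mathcal L_\ell\otimes e_\ell e_\ell^\top$. Define

$$\mathbf F_a(\mathbf x)=\mathcal R^\top\operatorname{col}\{\nabla_{x_i}J_i(\mathbf x_i)\}+c(\mathcal L\otimes I_n)\mathbf x,\qquad c>\frac{\theta+\theta^2/\mu}{\sigma_2}.$$

The virtual dynamics is

$$\dot{\mathbf x}=-\mathbf F_a(\mathbf x)-\mathcal R^\top G_d^\top\lambda,\qquad \dot z=L\lambda,\qquad \dot\eta=\lambda-\eta+q-L\lambda, \tag{5}$$

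where

$$\lambda=\eta_+,\qquad q=G_d\mathcal R\mathbf x-\operatorname{col}\{h_i\}-Lz .$$

This is the partial-information primal-dual scheme of [12], [13], with the projection moved to the output as in [14]. It is globally Lipschitz and has depth zero.

The actual decisions follow (2), with any $\alpha>0$ and the command

$$y=\mathcal R\mathbf x+\sum_j\|(q_j)_+\|_\infty\,d^j. \tag{6}$$

When player $j$ exceeds its virtual allocation, its neighborhood compensates along $d^j$. The vector $q_j$ depends on $h_j$ and on states in $B_1(j)$, so the controller has depth $r$.

### 3.2 Convergence analysis

We use the following fact from [12, Lemma 3], also stated in [1, Lemma 6]. For the above choice of $c$, there is $\bar\mu>0$ such that

$$(\mathbf x-\bar{\mathbf x})^\top(\mathbf F_a(\mathbf x)-\mathbf F_a(\bar{\mathbf x}))\ge\bar\mu\|\mathbf x-\bar{\mathbf x}\|^2 \tag{7}$$

for all $\mathbf x$ and all $\bar{\mathbf x}$ of the form $\mathbf 1\otimes a$.

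**Lemma 1.** Let $G$ be any matrix with $\mathcal X\ne\emptyset$. Then (5) has an equilibrium with $\mathbf x=\mathbf 1\otimes x^*$ and $q\le0$. Along every solution, $\mathbf x\to\mathbf 1\otimes x^*$ and $q_+\to0$.

**Proof.** Set $\bar{\mathbf x}=\mathbf 1\otimes x^*$ and $\bar\lambda=\mathbf 1\otimes\lambda^*$. Let $[\bar q_j]_\ell=[Gx^*-H]_\ell/|\mathcal O_\ell|$ for $j\in\mathcal O_\ell$, and zero otherwise. For each $\ell$, the resource-$\ell$ entries of $G_dx^*-\operatorname{col}\{h_i\}-\bar q$ are supported on the connected set $\mathcal O_\ell$ and sum to zero. Hence this vector equals $L\bar z$ for some $\bar z$.

By (1), $\bar q\le0$ and $\bar\lambda^\top\bar q=0$. Thus $\bar\eta=\bar\lambda+\bar q$ satisfies $\bar\eta_+=\bar\lambda$, and $(\bar{\mathbf x},\bar z,\bar\eta)$ is an equilibrium.

Let tildes denote deviations from this equilibrium, and put $\nu=\lambda-\eta\ge0$. Consider

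$$V=\tfrac12\|\tilde{\mathbf x}\|^2+\tfrac12\|\tilde z\|^2+\tfrac12\|\tilde\lambda\|^2+\bar\lambda^\top\nu .$$

The last two terms equal $\frac12\|\eta_+\|^2-\bar\lambda^\top\eta$ plus a constant. So $V$ is continuously differentiable, with $\nabla_\eta V=\tilde\lambda$. Since $q=\bar q+G_d\mathcal R\tilde{\mathbf x}-L\tilde z$, the cross terms in $\dot V$ cancel. Using (7), $\lambda^\top\nu=0$ and $\bar\lambda^\top\bar q=0$, we obtain

$$\dot V\le-\bar\mu\|\tilde{\mathbf x}\|^2-\lambda^\top L\lambda+\lambda^\top\bar q-\bar\lambda^\top\nu .$$

Each term on the right is nonpositive, so $\mathbf x$, $z$ and $\lambda$ are bounded. Then $\dot\eta+\eta$ is bounded, and hence so is $\eta$.

By LaSalle's principle, $\mathbf x=\bar{\mathbf x}$ and $L\lambda=0$ on the limit set of the solution. Along any solution in that compact invariant set, $z$ and $q$ are constant and $\dot\eta=\nu+q\ge q$. Boundedness forces $q\le0$ there, which proves the claim. ∎

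**Theorem 1.** Consider private shares under Assumptions 1 and 2.

(i) A convergent barrier controller of depth $r$ exists if and only if (4) holds. In that case, (2), (5), (6) is such a controller for every $\alpha>0$.

(ii) Suppose that $\mathcal O_\ell=\mathcal I$ for all $\ell$ and that (4) fails. Then every safe controller of depth $r$ violates (O3), in every game.

**Proof.** Suppose (4) holds. The entries of $q_j$ vanish on the resources that $j$ does not own, so $q_j\le\|(q_j)_+\|_\infty o_j$. Also $\sum_jq_j=G\mathcal R\mathbf x-H$. Therefore, in every configuration,

$$Gy-H=\sum_j\big(q_j+\|(q_j)_+\|_\infty Gd^j\big)\le0 .$$

By Lemma 1, $y=x^*$ at an equilibrium of (5), and $y\to x^*$ along all solutions. Equation (2) then gives (O2) and (O3).

Now suppose (4) fails at $j$. By Farkas' lemma, there is $p\ge0$ with $p^\top o_j>0$ and $p^\top g_i=0$ for all $i\in B_r(j)$. For any controller of depth $r$, the quantity

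$$p^\top Gu=\sum_{i\notin B_r(j)}p^\top g_iu_i \tag{8}$$

does not depend on $h_j$. Replace $h_j$ by $h_j-to_j$ in a fixed configuration. Then (3) would give

$$p^\top Gu\le-\alpha p^\top(Gx-H)-\alpha t\,p^\top o_j$$

for all $t$, which is impossible. This proves (i).

For (ii), take any configuration and replace $h_j$ by $h_j+Gx-H$. The decision $x$ is now feasible with every constraint active, so safety requires $Gu\le0$. By (8), $p^\top Gu\le0$ in the original configuration as well. Hence $p^\top Gx$ is nonincreasing along every solution.

By Assumption 2, we can choose $x(0)$ with $Gx(0)=Gx^*-\mathbf 1$. This point is feasible and satisfies $p^\top Gx(0)<p^\top Gx^*$. So $x(t)$ cannot converge to $x^*$. ∎

**Remark 2.** Part (ii) uses only that $h_j$ is unavailable outside $B_r(j)$. It remains true if all costs, decisions and auxiliary states are broadcast. It covers, for example, replacing the loop of [1] by too few fixed-point sweeps or by an arbitrarily fast local differential equation.

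**Remark 3.** The command (6) does not involve $x$, and neither do the commands in Sections 4 and 5. The designs therefore extend to multi-integrators by the transformation in [1, Section 5]. For players of order $k$, choose the inputs so that $(1+\alpha^{-1}\frac{d}{dt})^kx=y$. This is a cascade of $k$ copies of (2), so it is safe from every feasible rest state, with the same depth.

## 4. Safe GNE seeking with public capacities

Theorem 1 rests on the privacy of $h_j$. When $H$ is public, a different obstacle remains: distant players may hold inconsistent memories.

Choose $x^0$ with $Gx^0=H$. Then $\mathcal X=x^0+\mathcal C$, where $\mathcal C=\{v:Gv\le0\}$.

**Definition 2.** A vector $v\in\mathcal C$ is *$R$-switchable* if there is a map $w:2^{\mathcal I}\to\mathcal C$ with

$$w(\emptyset)=0,\qquad w(\mathcal I)=v,\qquad w_i(S)=w_i(S\cap B_R(i))\quad\text{for all } i,S .$$

One can think of $S$ as the players who have adopted a new plan. Each player sees who has done so within distance $R$, and the joint decision must be feasible for every order of adoption.

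### 4.1 Distributed algorithm design

Choose vectors $b^1,\dots,b^m$ with $Gb^\ell=-e_\ell$, and a basis $b^{m+1},\dots,b^n$ of $\ker G$. Together they form a basis of $\mathbb R^n$. Let

$$\mathcal V=\{b^1,\dots,b^m,\pm b^{m+1},\dots,\pm b^n\}.$$

For $a=x^0+\sum_k\beta_kb^k$, set $\tau_{b^k}(a)=(\beta_k)_+$, and for $k>m$ set $\tau_{-b^k}(a)=(-\beta_k)_+$. These functions are nonnegative and Lipschitz. Since $\beta_\ell=[H-Ga]_\ell$ for $\ell\le m$,

$$a=x^0+\sum_{v\in\mathcal V}\tau_v(a)\,v\qquad\text{for all }a\in\mathcal X. \tag{9}$$

Suppose each $v\in\mathcal V$ is $R$-switchable through a map $w^v$. We run (5) with $\mathcal O_\ell=\mathcal I$ and $h_i=H/N$, and use the command

$$y=x^0+\sum_{v\in\mathcal V}\int_0^\infty w^v\big(\{j:\tau_v(\mathbf x_j)>t\}\big)\,dt. \tag{10}$$

Each integral is the Lovász extension [15] of $w^v$, and reduces to a sum of at most $N$ terms.

### 4.2 Convergence analysis

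**Theorem 2.** Consider public capacities under Assumptions 1 and 2, and let $R\ge1$. The following are equivalent:

(a) A convergent barrier controller of radius $R$ exists.

(b) Every $v\in\mathcal C$ is $R$-switchable.

(c) Every $v\in\mathcal V$ is $R$-switchable.

**Proof.** Assume (a), and let $v\in\mathcal C$. For $S\subseteq\mathcal I$, splice $\omega^{x^0+v}$ on $S$ with $\omega^{x^0}$ outside $S$. Let $x^0+w(S)$ be the resulting command. It lies in $\mathcal X$, so $w(S)\in\mathcal C$. Its $i$th block depends only on $S\cap B_R(i)$. Moreover, $w(\emptyset)=0$ and $w(\mathcal I)=v$. This gives (b), which implies (c).

Assume (c). The integrands in (10) lie in the convex cone $\mathcal C$ and vanish for large $t$. Hence $y\in\mathcal X$ in every configuration. The block $y_i$ depends only on the estimates held in $B_R(i)$. Changing one number $\tau_v(\mathbf x_j)$ by $\varepsilon$ changes a bounded integrand on an interval of length $|\varepsilon|$, so $y$ is Lipschitz. By (9), $y=x^*$ when all estimates equal $x^*$. Lemma 1 and (2) now give (a). ∎

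Let $R^*$ be the least $R\ge1$ for which these conditions hold. For nonnegative matrices, such as those in the two applications of [1], it has a simple description.

**Corollary 1.** If, in addition, $G\ge0$, then $R^*$ is the least $R\ge1$ such that the users of each resource form a connected set in $\mathcal G^{2R}$.

**Proof.** Suppose the users of each resource are connected, and let $v\in\mathcal C$. Define

$$w_i(S)=\begin{cases}v_i,&B_R(i)\subseteq S,\\ 0,&B_R(i)\cap S=\emptyset,\\ -\kappa\mathbf 1,&\text{otherwise.}\end{cases}$$

If some user of $\ell$ is in the third case, then $[Gw(S)]_\ell\le0$ once $\kappa$ is large enough. Otherwise, users within distance $2R$ have intersecting balls and are in the same case. By connectivity, all users are in the same case, so $[Gw(S)]_\ell$ is $[Gv]_\ell$ or $0$. Thus $v$ is $R$-switchable.

Conversely, suppose (b) holds and the users of $\ell$ split into nonempty sets $A,A'$ at distance greater than $2R$. Let $\gamma=G^\top e_\ell$. Taking $S=B_R(A)$ in Definition 2 gives $\gamma_A^\top v\le0$ for all $v\in\mathcal C$, and the same holds for $A'$. By Farkas' lemma, $\gamma_A=G^\top p$ and $\gamma_{A'}=G^\top p'$ with $p,p'\ge0$. Assumption 2 gives $p+p'=e_\ell$. Then $\gamma_A$ is a multiple of $\gamma$, which is impossible because $\gamma_A$ and $\gamma_{A'}$ are both nonzero. ∎

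### 4.3 A polynomial-time test

For general $G$, Definition 2 involves exponentially many inequalities. We now reduce it to linear programs of polynomial size, at the cost of a constant factor in the radius.

Fix an integer $\rho\ge0$. The players near whom resource $\ell$ can be relieved, without further loading any other resource, form the set

$$\mathcal I_\ell^\rho=\{j:\ \text{some } d\in\mathcal C \text{ has } \operatorname{supp}d\subseteq B_\rho(j) \text{ and } [Gd]_\ell<0\}.$$

**Definition 3.** A vector $v\in\mathcal C$ is *$\rho$-decomposable* if $v=\sum_jv^j$, where $\operatorname{supp}v^j\subseteq B_\rho(j)$ and, for every $\ell$:

1. $[Gv^j]_\ell=0$ for all $j\notin\mathcal I^\rho_\ell$;
2. $\sum_{j\in D}[Gv^j]_\ell\le0$ for each component $D$ of $\mathcal I_\ell^\rho$ in $\mathcal G$.

If no resource can be relieved locally, this asks that $v$ be a sum of locally supported kernel vectors. A condition of that kind is used for equality constraints in [8].

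**Lemma 2.** Every $\rho$-decomposable vector is $(\rho+1)$-switchable.

**Proof.** By adding and scaling witnesses, choose $d^j\in\mathcal C$ supported in $B_\rho(j)$, with $[Gd^j]_\ell\le-1$ whenever $j\in\mathcal I_\ell^\rho$. Let $\kappa=\sum_j\|Gv^j\|_\infty$, and let $\partial S$ be the members of $S$ with a neighbor outside $S$. Define

$$w(S)=\sum_{j\in S}v^j+\kappa\sum_{j\in\partial S}d^j. \tag{11}$$

Then $w(\emptyset)=0$, $w(\mathcal I)=v$, and $w_i(S)$ depends only on $S\cap B_{\rho+1}(i)$.

Fix $\ell$. If each component of $\mathcal I_\ell^\rho$ lies entirely inside or outside $S$, both terms of (11) contribute nonpositively to $[Gw(S)]_\ell$. Otherwise, $\partial S$ meets $\mathcal I_\ell^\rho$. The second term then contributes at most $-\kappa$, and the first at most $\kappa$. Hence $w(S)\in\mathcal C$. ∎

**Lemma 3.** Every $R$-switchable vector is $3R$-decomposable.

**Proof.** Let $w$ be as in Definition 2, and take its Möbius transform:

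$$\hat w(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}w(T'),\qquad w(S)=\sum_{T\subseteq S}\hat w(T).$$

We have $\hat w(\emptyset)=0$. If $T$ contains a player $k\notin B_R(i)$, the terms of $\hat w_i(T)$ with and without $k$ cancel. Therefore

$$\hat w_i(T)\ne0\ \Longrightarrow\ T\subseteq B_R(i). \tag{12}$$

We claim that

$$[G\hat w(T)]_\ell\ne0\ \Longrightarrow\ T\text{ lies in one component of }\mathcal I_\ell^{3R}. \tag{13}$$

Indeed, (12) gives a player $i$ with $T\subseteq B_R(i)$. Some $T'\subseteq T$ has $[Gw(T')]_\ell\neq0$, and this number is negative because $w(T')\in\mathcal C$. If the ball $B_R(k)$ misses $T'$, then $w_k(T')=w_k(\emptyset)=0$. Thus

$$\operatorname{supp}w(T')\subseteq B_{2R}(i)\subseteq B_{3R}(j)\qquad\text{for every } j\in B_R(i).$$

It follows that the connected set $B_R(i)$ lies in $\mathcal I_\ell^{3R}$, which proves (13).

Now define $v^j=\sum_{T:\,\min T=j}\hat w(T)$. These vectors sum to $w(\mathcal I)=v$, and $\operatorname{supp}v^j\subseteq B_R(j)$ by (12). Condition 1 of Definition 3 follows from (13). For a component $D$ of $\mathcal I_\ell^{3R}$, (13) also gives

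$$\sum_{j\in D}[Gv^j]_\ell=\sum_{T\subseteq D}[G\hat w(T)]_\ell=[Gw(D)]_\ell\le0 .$$

This is condition 2. ∎

**Theorem 3.** In the setting of Theorem 2, let $\rho^*$ be the least $\rho\ge0$ for which every $v\in\mathcal V$ is $\rho$-decomposable. Then

$$\rho^*/3\le R^*\le\rho^*+1 .$$

For rational $G$ and $H$, both $\rho^*$ and the command of a convergent barrier controller of radius $\rho^*+1\le3R^*+1$ can be computed in polynomial time.

**Proof.** When $\rho$ is the diameter of $\mathcal G$, we have $\mathcal I_\ell^\rho=\mathcal I$, and every $v\in\mathcal C$ is decomposable with $v^1=v$. So $\rho^*\le N-1$. The two bounds follow from Theorem 2 and Lemmas 2 and 3.

For each $\rho$, the sets $\mathcal I_\ell^\rho$ and their witnesses are found by $Nm$ linear programs. Definition 3 is then one linear feasibility problem of polynomial size for each of the at most $2n$ vectors in $\mathcal V$. Substituting (11) in (10) gives the command. ∎

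## 5. Safe GNE seeking with nonnegative decisions

Production levels and data rates are nonnegative. In this section we drop Assumption 2 and let the feasible set be a public packing polytope

$$\mathcal X=\{x\ge0:Gx\le H\},$$

where $G\ge0$ has no zero column and $H>0$. Safety and the barrier property now refer to this set, including its sign constraints.

A set $Y\subseteq\mathbb R^n_+$ is *down-closed* if $0\le y'\le y\in Y$ implies $y'\in Y$. A controller *certifies* $Y$ if, for some $\alpha>0$, its command lies in $Y$ in every configuration. For a polytope $Y$, this is the CBF inequality for $Y$. Define

$$\mathcal Q_R=\{x\ge0:\ x_C\in\mathcal X\text{ for each component }C\text{ of }\operatorname{supp}x\text{ in }\mathcal G^{2R}\},$$

and let $\mathcal X^{[R]}=\operatorname{conv}\mathcal Q_R$. In a point of $\mathcal Q_R$, each group of active players respects the capacities while ignoring the other groups.

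Multiplying coordinates by factors in $[0,1]$ preserves $\mathcal Q_R$, because each new component lies inside an old one. Hence $\mathcal X^{[R]}$ is down-closed. It contains $\mathcal X$.

### 5.1 Distributed algorithm design

We run (5) as in Section 4, with the rows $-x\le0$ appended to the constraints. Lemma 1 still applies. Let $\mathbf a_j$ be the Euclidean projection of $\mathbf x_j$ onto $\mathcal X$. Each player backs off in proportion to the disagreement it can see:

$$y_i=\big(\mathcal R_i\mathbf a_i-K\delta_i\mathbf 1\big)_+,\qquad \delta_i=\max_{j\in B_R(i)}\|\mathbf a_j-\mathbf a_i\|. \tag{14}$$

This command is Lipschitz and has radius $R$.

### 5.2 Convergence analysis

**Lemma 4.** There is a constant $K$, depending only on $\mathcal X$, such that (14) lies in $\mathcal X^{[R]}$ for all $\mathbf a_1,\dots,\mathbf a_N\in\mathcal X$.

**Proof.** Triangulate $\mathcal X$, with vertices $v^1,\dots,v^M$ and barycentric coordinates $\pi_k$. These are nonnegative, continuous and piecewise affine, and they satisfy $\sum_k\pi_k(a)=1$ and $\sum_k\pi_k(a)v^k=a$. Let $\Lambda$ be a common Lipschitz constant of the partial sums $\Pi_k=\pi_1+\dots+\pi_k$, with $\Pi_0=0$. Set $K=2\Lambda\sum_k\|v^k\|_\infty$.

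We round all the estimates with one common number $t\in[0,1)$. Give player $j$ the label $k$ for which $\Pi_{k-1}(\mathbf a_j)\le t<\Pi_k(\mathbf a_j)$. Put $\xi_i(t)=v_i^k$ if every player in $B_R(i)$ has label $k$, and $\xi_i(t)=0$ if the labels in $B_R(i)$ differ.

Two members of $\operatorname{supp}\xi(t)$ within distance $2R$ have intersecting balls, and hence the same label. So on each component $C$ of this support, $\xi(t)_C=v^k_C\in\mathcal X$ for a single $k$. Thus $\xi(t)\in\mathcal Q_R$. Since $\xi$ takes finitely many values,

$$\bar\xi=\int_0^1\xi(t)\,dt\in\mathcal X^{[R]} .$$

For $j\in B_R(i)$, the endpoints of the $k$th interval of player $j$ are within $\Lambda\delta_i$ of those of player $i$. All of $B_R(i)$ therefore has label $k$ on a set of measure at least $\pi_k(\mathbf a_i)-2\Lambda\delta_i$. As $v^k\ge0$,

$$\bar\xi_i\ge\sum_k\big(\pi_k(\mathbf a_i)-2\Lambda\delta_i\big)v_i^k\ge\mathcal R_i\mathbf a_i-K\delta_i\mathbf 1 .$$

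Also $\bar\xi\ge0$, so $0\le y\le\bar\xi$. The claim follows because $\mathcal X^{[R]}$ is down-closed. ∎

**Theorem 4.** Let Assumption 1 hold, let $R\ge1$, and let $Y\subseteq\mathbb R^n_+$ be convex and down-closed. A convergent controller of radius $R$ that certifies $Y$ exists if and only if $\mathcal X^{[R]}\subseteq Y$. In particular, a convergent barrier controller of radius $R$ exists if and only if $\mathcal X^{[R]}=\mathcal X$.

**Proof.** The command (14) equals $x^*$ when all estimates do. Sufficiency follows from Lemmas 1 and 4.

For necessity, take $a\in\mathcal Q_R$, and let $C$ range over the components of $\operatorname{supp}a$ in $\mathcal G^{2R}$. The sets $B_R(C)$ are pairwise disjoint. Splice $\omega^{a_C}$ on each $B_R(C)$ with $\omega^0$ elsewhere. The resulting command $y\in Y$ is nonnegative and agrees with $a$ on $\operatorname{supp}a$. Hence $0\le a\le y$, and so $a\in Y$. Convexity gives $\mathcal X^{[R]}\subseteq Y$. ∎

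For a single resource, the criterion becomes explicit. We also obtain a lower bound that does not assume the barrier inequality.

**Corollary 2.** Let the decisions be scalar, and let $\mathcal X=\{0\le x\le b:\sum_ix_i\le H\}$ with $b>0$. Write $b(U)=\sum_{i\in U}b_i$, and assume $0<H<b(\mathcal I)$.

(i) The least $H'$ for which a convergent controller of radius $R$ certifies $\{0\le x\le b:\sum_ix_i\le H'\}$ is

$$H_R=\max_{U\subseteq\mathcal I}\ \sum_{C}\min\{H,b(C)\},$$

where $C$ ranges over the components of $U$ in $\mathcal G^{2R}$.

(ii) A convergent barrier controller of radius $R$ exists if and only if every $U$ with $b(U)>H$ is connected in $\mathcal G^{2R}$. For $b=\mathbf 1$ and integer $H$, this says that $\mathcal G^{2R}$ is $(N-H)$-vertex-connected.

(iii) If a convergent safe controller of radius $R$ exists, then some player $i$ has $b(\mathcal I\setminus B_{2R}(i))<H$.

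**Proof.** (i) A point of $\mathcal Q_R$ lies in the box and has load at most $\min\{H,b(C)\}$ on each component $C$ of its support. Scaling each $b_C$ attains these bounds. Now apply Theorem 4.

(ii) Taking $U=\mathcal I$ shows that $H_R\ge H$. The sum in (i) exceeds $H$ exactly when $U$ is disconnected and $b(U)>H$. For unit bounds, the condition says that deleting at most $N-H-1$ vertices leaves a connected graph.

(iii) Suppose the condition fails for every player. Let $\omega$ be any configuration of a test game with $x=0$, and fix $i$. There is $a\in\mathcal X$ that vanishes on $B_{2R}(i)$ and has $\sum_ja_j=H$. Splice $\omega$ on $B_R(i)$ with $\omega^a$ elsewhere. The decision in the spliced configuration is $a$.

Players outside $B_{2R}(i)$ see only $\omega^a$, so they have $u_j=0$. Players inside it are at their lower bounds, so safety gives $u_j\ge0$. The capacity is tight, so safety also gives $\sum_ju_j\le0$. Hence $u_i=0$ in the spliced configuration, and therefore in $\omega$.

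Thus $u=0$ whenever $x=0$. By uniqueness of solutions, a trajectory starting at $x=0$ stays there. This contradicts (O3) for a test game with a nonzero feasible center. ∎

**Remark 4.** For $b=\mathbf 1$ and $H=1$, the set $\mathcal X^{[R]}$ is the stable set polytope of $\mathcal G^{2R}$. Condition (ii) then says that all balls $B_R(i)$ intersect pairwise, which is the quorum condition for mutual exclusion [16].

## 6. Examples

All decisions in this section are scalar.

### 6.1 Two resources on a path

Let $\mathcal G$ be the path $1,\dots,N$ with $N\ge3$. Take

$$g_1=g_N=(1,1)^\top,\qquad g_i=(1,-1)^\top\quad(1<i<N).$$

The assumptions of [1] hold, and every player uses both resources. A ball satisfies (4) exactly when it contains an endpoint. With private shares, the least depth of a convergent safe controller is therefore $\lfloor(N-1)/2\rfloor$.

Publishing $H$ hardly helps. Suppose a convergent safe controller has radius $R$ with $2R<N-1$, and let $\omega$ be any configuration of a test game. By adjusting players $N-1$ and $N$, choose $a$ with $Ga=H$ that agrees with the decision of $\omega$ on $B_R(1)$. Splice $\omega$ on $B_R(1)$ with $\omega^a$ elsewhere. Then $u_N=0$, and safety gives

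$$0\ge\mathbf 1^\top Gu=2(u_1+u_N).$$

So $u_1\le0$ in $\omega$. Thus $x_1$ never increases, and (O3) fails from the feasible point $x^*-e_1$.

If $2R\ge N-1$, a middle player $j$ lies in every ball. Each $v\in\mathcal C$ is then switchable, with $w(S)=v$ for $j\in S$ and $w(S)=0$ otherwise. The least radius is exactly $\lceil(N-1)/2\rceil$, for both safe and barrier controllers.

Now change $g_1$ to $(1,-1)^\top$. With private shares, every ball must contain player $N$, so the least depth rises to $N-1$. With public capacities, we can choose each vector of $\mathcal V$ to be supported on two adjacent players. Such a vector is $1$-switchable by the same rule, with $j$ in its support. Depth zero then suffices.

### 6.2 One market with bounded production

For the single constraint $\sum_ix_i\le H$, depth zero suffices on every connected graph by Theorem 1. Now add the bounds $0\le x_i\le1$, with integer $1\le H<N$.

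On a path, $\mathcal G^{2R}$ has vertex connectivity $\min\{2R,N-1\}$. By Corollary 2, the least barrier radius is $\lceil(N-H)/2\rceil$, and every convergent safe controller has $R\ge(N-H)/4$. If $H=N/2$ and $2R<N$, deleting the $2R$ middle players shows that $H_R\ge N-2R$. A fixed radius can then certify little more than the trivial bound $N$.

Expanders behave differently. Suppose $|B_1(A)|\ge(1+\gamma)|A|$ whenever $|A|\le N/2$, where $\gamma>0$. For the components in Corollary 2(i), the sets $B_R(C)$ are disjoint, so at most one has more than $N/2$ members. Every other component satisfies $|C|\le(1+\gamma)^{-R}|B_R(C)|$. Hence

$$H_R\le H+(1+\gamma)^{-R}N .$$

For fixed $\gamma$, a reserve of $\varepsilon N$ units is thus enough at radius $O(\log(1/\varepsilon))$, independently of $N$.

### 6.3 Ordered decisions

The last example shows that "barrier" cannot be replaced by "safe" in Theorem 2. On the path, take the public set $\mathcal X=\{x_1\ge\dots\ge x_N\}$.

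If $2R<N-1$, then $\mathbf 1$ is not $R$-switchable, since $S=B_R(N)$ would give $w_1(S)=0<1=w_N(S)$. So a convergent barrier controller needs radius at least $(N-1)/2$.

Yet a convergent safe controller of radius one exists. Run (5), set $x_0=+\infty$ and $x_{N+1}=-\infty$, and use (2) with

$$y_i=\min\{x_{i-1},\max\{\mathcal R_i\mathbf x_i,x_{i+1}\}\}.$$

If $x\in\mathcal X$ and $x_i=x_{i+1}$, then $u_i\ge0\ge u_{i+1}$. Nagumo's theorem gives (O1), and Lemma 1 gives (O2). By (2) and Lemma 1,

$$\limsup_{t\to\infty}x_i\le\max\{x_i^*,\limsup_{t\to\infty}x_{i+1}\},\qquad \liminf_{t\to\infty}x_i\ge\min\{x_i^*,\liminf_{t\to\infty}x_{i-1}\}.$$

Since $x^*$ is ordered, downward induction on the first bound and upward induction on the second give (O3).

## 7. Conclusion

We have determined when the algebraic loop in CBF-based GNE seeking can be replaced by a bounded number of relays. In the setting of [1], a local relief condition gives the exact depth, and full row rank alone does not bound this depth independently of $N$. With public capacities, switchability characterizes the barrier radius. With packing constraints, the smallest convex down-closed set that can be certified is $\mathcal X^{[R]}$.

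Three questions remain open. We do not know whether $R^*$ can be computed exactly in polynomial time when $G$ has mixed signs. For public capacities, we have no general characterization of controllers that are only required to be safe, and Section 6.3 shows that it must differ from Theorem 2. Finally, Theorem 4 relies on down-closedness and does not cover bounded decisions with constraints of mixed signs.
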